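# Effective Counting Numbers: The Optimal Accuracy of Convex Free Energies on Attractive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convex-sum-product algorithm of Hazan and Shashua minimizes any convex free energy in their family, but the quality of its beliefs depends on the counting numbers. We ask how accurate the beliefs are when the counting numbers are chosen as well as possible for the given potentials. For ferromagnetic Ising and Potts models without local evidence we determine the worst case exactly. On every graph and at every temperature, some convex free energy gives the log-odds of all pairwise marginals to within $\gamma_q$. Here $q$ is the number of states, $\gamma_2=1$, and $\gamma_q=\frac{q-1}{q-2}\ln(q-1)$ for $q\ge3$. The constant is optimal for every $q$. The proof rests on a sharp bound on the mean energy of a ferromagnet on an arbitrary graph, an analogue of Foster's theorem on effective resistances. We also show that on large toroidal grids some convex free energy is exact below the critical temperature, and none is exact above it.

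## I. Introduction

Variational methods estimate the marginal probabilities of a graphical model by minimizing a free energy in which the entropy is replaced by a combination of local entropies. The coefficients of this combination are called *counting numbers*. The Bethe choice leads to belief propagation and to a program that is generally non-convex. Other choices, such as the tree-reweighted (TRW) ones [2], give a convex program.

Hazan and Shashua [1] derived one convergent message-passing algorithm for a whole cone of convex free energies. This leaves the user to pick a point in the cone. They proposed the point closest to the Bethe free energy, called the $L_2$ setting, and tested it on attractive grids and complete graphs. They left open how to choose counting numbers that guarantee good marginals, noting that the choice must depend on the potentials.

Counting numbers have been tuned by linear response [3] and by approximating the Bethe entropy [4], and their effect is analyzed in [5]. The guarantees we know of that hold for arbitrary graphs and coupling strengths concern the partition function. Cosson and Shah [6] bound the approximation ratio of TRW for its logarithm by a graph-dependent quantity. Behjoo and Chertkov [7] recover the partition function of an attractive Ising model by interpolating between TRW and Bethe. This interpolation need not be convex, and it does not control the marginals.

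In this paper we ask a question that precedes any tuning rule: *does the cone contain a good point at all?* We answer it for ferromagnets:

1. There is always a setting whose log-odds error is at most $\gamma_q$ on all edges simultaneously. No smaller constant works (Theorem 1).
2. On the toroidal grid, the threshold for the existence of an exact setting is the critical temperature of the model (Theorem 3).
3. The guarantee fails with frustration, and it fails with local evidence (Section IV-C).

The counting number we assign to an edge is its coupling divided by a shifted *effective* coupling between its endpoints. Convexity then becomes a sum rule with two classical relatives. In an electrical network, the ratios of conductance to effective conductance sum to $n-1$ [8]. In a capacitated graph, the ratios of capacity to minimum cut sum to at most $n-1$ [9]. We derive our sum rule from a bound on the mean energy (Theorem 2). For reflection-positive Ising models on tori, that bound follows by summing the infrared bound of Fröhlich, Simon and Spencer [10] over all frequencies. To our knowledge it is new for general graphs.

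The body of the paper contains the statements and the short arguments. The probabilistic background and the remaining proofs are in the appendices.

## II. Notations, Problem Setup and Background

Let $G=(V,E)$ be a simple graph on $n$ vertices, with edges $\alpha=(i,j)$. We write $N(i)$ for the edges at $i$ and $E(S)$ for the edges with both ends in $S$. A *ferromagnet* is a distribution on $\{1,\dots,q\}^n$, $q\ge2$, of the form

$$p(\mathbf x)=\frac1Z\prod_{\alpha}\psi_\alpha(x_i,x_j),\qquad \psi_\alpha=e^{-K_\alpha\mathbf 1[x_i\ne x_j]},\qquad K_\alpha>0 .$$

We refer to the states as colors.

### A. Admissible Convex Free Energies

A convex free energy [1] is the function $\sum_\alpha K_\alpha b_\alpha(x_i\neq x_j)-\tilde H(\mathbf b)$ of marginally consistent beliefs $\mathbf b_i,\mathbf b_\alpha$, where

$$\tilde H=\sum_\alpha c_\alpha H(\mathbf b_\alpha)+\sum_i c_iH(\mathbf b_i)+\sum_{i,\alpha\in N(i)}c_{i\alpha}\big(H(\mathbf b_\alpha)-H(\mathbf b_i)\big)$$

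and $c_\alpha>0$, $c_i,c_{i\alpha}\ge0$. It is strictly convex, and the convex-sum-product converges to its minimizer. As in Appendix D of [1], a setting is *admissible* if

$$c_i+\sum_{\alpha=(i,j)\in N(i)}(c_\alpha+c_{j\alpha})=1\quad\text{for every } i. \tag{1}$$

This normalization makes $\tilde H$ exact for independent variables, as the Bethe and TRW entropies are. We impose it throughout, since without it each edge could be fitted separately. Under (1),

$$\tilde H=\sum_iH(\mathbf b_i)-\sum_\alpha\rho_\alpha I(\mathbf b_\alpha),\qquad \rho_\alpha=c_\alpha+c_{i\alpha}+c_{j\alpha},$$

where $I$ is the mutual information. We write $\rho(F)=\sum_{\alpha\in F}\rho_\alpha$. The following description is essentially known, cf. [11].

**Claim 1.** *A positive vector $\rho$ comes from an admissible setting if and only if $\rho(E(S))<|S|$ for every nonempty $S\subseteq V$.*

**Proof:** Summing (1) over $S$ gives $|S|\ge\sum_{\alpha\in E(S)}(\rho_\alpha+c_\alpha)$, which proves necessity. Conversely, let $\ell=\max_S\rho(E(S))/|S|<1$. By the weighted Hall theorem we can split $\rho_\alpha=\rho_{\alpha,i}+\rho_{\alpha,j}$ into nonnegative parts with $\sum_{\alpha\in N(i)}\rho_{\alpha,i}\le\ell$. Put $c_\alpha=\eta\rho_\alpha$ and $c_{j\alpha}=(1-\eta)\rho_{\alpha,i}$. For small $\eta>0$, the $c_i$ defined by (1) are positive. □

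**Claim 2.** *At the minimizer, every $\mathbf b_i$ is uniform and $\mathbf b_\alpha\propto\psi_\alpha^{1/\rho_\alpha}$.*

**Proof:** The minimizer is unique, hence invariant under permutations of the colors, so $\mathbf b_i$ is uniform. Each $\mathbf b_\alpha$ then minimizes $K_\alpha b_\alpha(x_i\ne x_j)-\rho_\alpha H(\mathbf b_\alpha)$ subject to uniform marginals. The unconstrained minimizer is proportional to $\psi_\alpha^{1/\rho_\alpha}$, and it has uniform marginals. □

### B. Effective Couplings

By symmetry, the true marginal $\mathbf p_\alpha$ is determined by one number. We use either the *correlation* $\tau_\alpha$ or the *effective coupling* $\hat K_\alpha$:

$$\tau_\alpha=1-\frac{q}{q-1}\,p(x_i\ne x_j),\qquad \hat K_\alpha=\ln\frac{p_\alpha(1,1)}{p_\alpha(1,2)}=\ln\Big(1+\frac{q\tau_\alpha}{1-\tau_\alpha}\Big). \tag{2}$$

Both are nondecreasing in every coupling (Appendix A). In particular $\hat K_\alpha\ge K_\alpha$.

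We measure the error by the range of the ratio between belief and marginal on the worst edge. By Claim 2,

$$\mathrm{err}(\rho)\stackrel{def}{=}\max_\alpha\ \ln\frac{\max(\mathbf b_\alpha/\mathbf p_\alpha)}{\min(\mathbf b_\alpha/\mathbf p_\alpha)}=\max_\alpha\Big|\frac{K_\alpha}{\rho_\alpha}-\hat K_\alpha\Big|. \tag{3}$$

Every entry of every belief, however small, is within a factor $e^{\mathrm{err}(\rho)}$ of the truth. The error vanishes only at the *exact counting numbers* $\rho^*_\alpha=K_\alpha/\hat K_\alpha$, which may or may not be admissible.

## III. The Effective Counting Numbers

Recall that $\gamma_2=1$ and $\gamma_q=\frac{q-1}{q-2}\ln(q-1)$ for $q\ge3$. Our main result says that this fixed shift of the effective couplings always restores convexity.

**Theorem 1 (Optimal Accuracy).**

*(a) For every ferromagnet and every nonempty $S\subseteq V$,*

$$\sum_{\alpha\in E(S)}\frac{K_\alpha}{\hat K_\alpha+\gamma_q}\le|S|-1. \tag{4}$$

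*Hence $\rho_\alpha=K_\alpha/(\hat K_\alpha+\gamma_q)$ is admissible and has $\mathrm{err}(\rho)\le\gamma_q$.*

*(b) For every $q\ge2$ and $\Delta<\gamma_q$ there is a ferromagnet on which every admissible $\rho$ has $\mathrm{err}(\rho)>\Delta$.*

The inequalities (4) place $\rho$ in the forest polytope, so this free energy is of TRW type. For binary variables the theorem gives all odds to within a factor $e$.

The proof uses two ingredients. The first, proved in Appendix B, bounds the mean energy in terms of the number of variables alone.

**Theorem 2 (Energy Bound).** *Every ferromagnet on $n$ vertices satisfies*

$$\sum_\alpha K_\alpha(1-\tau_\alpha)\le\gamma_q\,(n-1). \tag{5}$$

For spins $\sigma_i=\pm1$ with $p\propto\exp(\sum J_{ij}\sigma_i\sigma_j)$ we have $K_\alpha=2J_{ij}$, and (5) reads

$$\sum_{(i,j)\in E}J_{ij}\,\mathbb E(\sigma_i-\sigma_j)^2\le n-1 .$$

For the Gaussian free field on a connected graph with conductances $J_{ij}$, the same sum equals $n-1$. That identity is Foster's theorem [8].

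The second ingredient counts the components of a random subgraph. Its proof is the Poisson clock argument of Calinescu, Chekuri, Pál and Vondrák [12], with edge-dependent running times.

**Lemma 1.** *Let $\rho\ge0$ satisfy $\rho(E(S))\le|S|-1$ for every nonempty $S$, and let $s_\alpha\ge0$. Open the edges independently with probabilities $1-e^{-\rho_\alpha s_\alpha}$. Then the number $k$ of connected components satisfies*

$$n-\mathbb Ek\ge\sum_\alpha\rho_\alpha(1-e^{-s_\alpha}).$$

**Proof:** Run a Poisson clock of rate $\rho_\alpha$ on edge $\alpha$ during the interval $[-s_\alpha,0]$, and open the edge when it rings. Let $r(t)$ be $n$ minus the number of components at time $t$. Applying the hypothesis to each component, the edges inside components have total weight at most $r(t)$. Every other running edge increases $r$ by one when it rings. Therefore

$$\frac{d}{dt}\mathbb Er(t)\ge\sum_\alpha\rho_\alpha\mathbf 1[t\ge-s_\alpha]-\mathbb Er(t).$$

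Multiply by $e^t$ and integrate over $t\le0$. □

**Proof of Theorem 1(a):** We use induction on $n$, the case $n=1$ being trivial. Deleting the vertices outside a proper subset $S$ can only decrease the effective couplings. Hence (4) holds for proper subsets by induction.

Suppose it fails for $S=V$. Then there is $C>\gamma_q$ for which the numbers $\rho_\alpha=K_\alpha/(\hat K_\alpha+C)$ sum to exactly $n-1$. They satisfy the hypothesis of Lemma 1, and they split each coupling into two parts:

$$K_\alpha=\rho_\alpha\hat K_\alpha+C\rho_\alpha .$$

We use the first part to contract the graph and apply Theorem 2 to the second.

Draw $\mathbf x$ from $p$. Given $\mathbf x$, open each edge with $x_i=x_j$ independently with probability $1-e^{-\rho_\alpha\hat K_\alpha}$. Let $\omega$ be the set of open edges and $k$ its number of components. Apply Lemma 1 given $\mathbf x$, with $s_\alpha=\hat K_\alpha\mathbf 1[x_i=x_j]$, and average over $\mathbf x$. By (2), $p(x_i=x_j)(1-e^{-\hat K_\alpha})=\tau_\alpha$, so $n-\mathbb Ek\ge\sum_\alpha\rho_\alpha\tau_\alpha$. Since $\rho(E)=n-1$, this is

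$$\mathbb Ek-1\le\sum_\alpha\rho_\alpha(1-\tau_\alpha). \tag{6}$$

Now condition on $\omega$ instead. An open edge forces $x_i=x_j$. A closed edge contributes to the joint weight the factor

$$e^{-K_\alpha\mathbf 1[x_i\ne x_j]}\,e^{-\rho_\alpha\hat K_\alpha\mathbf 1[x_i=x_j]}\ \propto\ e^{-C\rho_\alpha\mathbf 1[x_i\ne x_j]} .$$

Given $\omega$, the colors of the $k$ components therefore form a ferromagnet with couplings $C\rho_\alpha$, where loops are dropped and parallel couplings are added. Apply Theorem 2 to it and average over $\omega$. Since $1-\tau_\alpha$ is a fixed multiple of the probability of disagreement, we obtain

$$C\sum_\alpha\rho_\alpha(1-\tau_\alpha)\le\gamma_q(\mathbb Ek-1). \tag{7}$$

The sum is positive, so (6) and (7) give $C\le\gamma_q$, a contradiction. Admissibility and the error bound follow from Claim 1 and (3). □

**Proof of Theorem 1(b):** Take the complete graph with $K_\alpha=\beta/n$, where $\beta>0$ and $2\Delta<\beta<2\gamma_q$. The value $2\gamma_q$ is the transition point of this mean-field model. For smaller $\beta$, the empirical distribution of the colors converges in probability to the uniform one as $n\to\infty$ (see [13]; the case $q=2$ is the classical Curie–Weiss model). By exchangeability $p(x_i=x_j)\to1/q$, so $\hat K_\alpha\to0$.

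By Claim 1, every admissible $\rho$ has an edge with $\rho_\alpha<2/(n-1)$. On that edge

$$\frac{K_\alpha}{\rho_\alpha}-\hat K_\alpha>\frac{\beta(n-1)}{2n}-\hat K_\alpha,$$

which exceeds $\Delta$ for large $n$. □

The same example shows that the constant in Theorem 2 is optimal.

For binary variables we also obtain the optimal additive error. The setting of Theorem 1 misses $p(x_i\ne x_j)$ by $(1+e^{\hat K_\alpha})^{-1}-(1+e^{\hat K_\alpha+1})^{-1}$. Over $\hat K_\alpha\ge0$ this is largest at zero, where it equals $\frac12\tanh\frac12\approx0.231$. The complete graphs above, with $\beta\uparrow2$, show that no smaller bound holds for all binary ferromagnets.

## IV. Exact Convex Free Energies and Their Limits

### A. Strong Couplings

Every ferromagnet has an exact convex free energy at sufficiently low temperature.

**Proposition 1.** *If $\hat K_\alpha>(n-1)\gamma_q$ on every edge, then $\rho^*$ is admissible.*

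**Proof:** The assumption gives $\rho^*_\alpha<\frac{n}{n-1}K_\alpha/(\hat K_\alpha+\gamma_q)$. Whenever $E(S)$ is nonempty, (4) yields $\rho^*(E(S))<\frac n{n-1}(|S|-1)\le|S|$. □

If all couplings are multiplied by $\beta\to\infty$, then $\hat K_\alpha/\beta$ tends to the minimum cut between the ends of $\alpha$. The cut inequality quoted in the introduction is thus the zero-temperature limit of (4).

### B. The Grid

Consider the $N\times N$ toroidal grid with the same coupling $K$ on all edges. Let $K_c=\ln(1+\sqrt q)$, the critical coupling of the Potts model on the square lattice [14].

**Theorem 3 (Exactness Threshold).** *Let $q\ge2$.*

*(a) If $K>K_c$, then for all large $N$ some admissible convex free energy returns all vertex and edge marginals exactly.*

*(b) If $0<K<K_c$, there is $\delta>0$ such that for all large $N$ every admissible $\rho$ has $\mathrm{err}(\rho)\ge\delta$. The infimum of the error is approached by constant $\rho_\alpha\uparrow1/2$.*

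The proof, in Appendix C, combines planar duality with a monotonicity argument. The action of duality on edge marginals, and its fixed point at criticality, were also studied by Molkaraie [15].

On large tori, both the $L_2$ setting and the uniform TRW setting have $\rho_\alpha\to1/2$. By Theorem 3 they are asymptotically the best convex choice above the critical temperature. Below it, an exact choice is available.

### C. Frustration and Local Evidence

Attractiveness is needed in Theorem 1. Take a binary triangle with equal couplings $K\to-\infty$. Claim 2 and (3) still apply, and $\hat K_\alpha\to-\ln2$. Every admissible setting has an edge with $\rho_\alpha<1$, on which $K/\rho_\alpha<K$. The best error therefore tends to infinity.

The symmetry between colors is needed as well. The following is proved in Appendix D.

**Proposition 2.** *Let $x_i=\pm1$ and $\sum_{\alpha\in N(i)}K_\alpha\le\Lambda$ for all $i$. Add local evidence $\phi_i(x_i)=e^{h_ix_i}$ with $|h_i|\le h$. For every admissible setting, the means $m_i$ of the optimal beliefs satisfy*

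$$\frac1n\sum_i|m_i|\le C h^{1/s},$$

*where $C,s>0$ depend only on $\Lambda$.*

On the torus with $K>K_c$ and a uniform field $h>0$, the true mean as $N\to\infty$ is at least the spontaneous magnetization. This is positive independently of $h$, and it tends to one as $K\to\infty$. No admissible setting reproduces it for small $h$.

When all evidence favors one color, this obstruction can be removed by changing the graph. Suppose $\phi_i=e^{-h_i\mathbf 1[x_i\ne1]}$ with $h_i>0$. Add a vertex $0$ and join it to each $i$ with coupling $h_i$. This is the ghost vertex construction, called uprooting in [16]. The result is a ferromagnet, and conditioning on $x_0=1$ returns the original model. Theorem 1, applied to the edges $(0,i)$, gives a convex free energy on the enlarged graph that recovers every original vertex marginal to within a factor $e^{\gamma_q}$.

## V. Discussion

We have determined the worst-case cost of convexity for the marginals of a ferromagnet. It is $\gamma_q$ in log-odds, regardless of the size and structure of the graph, and it is approached by complete graphs near their phase transition. On large grids the cost is positive in the disordered phase and zero in the ordered phase.

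These results concern what the family of [1] can express. Our counting numbers are defined through the true marginals, so they do not give a faster inference algorithm. They give the benchmark for any rule that tunes or learns counting numbers.

Three questions remain open. We do not know how close an efficiently computable rule can come to this benchmark. We have not determined the optimal constant for graphs of bounded degree. Finally, the proof of Theorem 2 uses the fact that an edge merges at most two clusters, and factors of higher order would need another argument.

## Appendix A. Mathematical Background on the Random-Cluster Model

Put $v_\alpha=e^{K_\alpha}-1$. The random-cluster measure gives a set $\omega\subseteq E$ of open edges a probability proportional to $q^{k(\omega)}\prod_{\alpha\in\omega}v_\alpha$. Here $k(\omega)$ is the number of connected components, called clusters. We use the following facts from [17, Chs. 1, 3, 4, 6].

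**(F1)** Coloring the clusters independently and uniformly produces $p$. Hence the correlation (2) of any two vertices is the probability that they lie in the same cluster.

**(F2)** Increasing functions of $\omega$ have nonnegative covariance. Consequently, connection probabilities are nondecreasing in every coupling.

**(F3)** Given all other edges, $\alpha$ is open with probability between $v_\alpha/(v_\alpha+q)$ and $v_\alpha/(v_\alpha+1)$.

**(F4)** On $\mathbb Z^2$ with constant $v$, the free and wired infinite-volume measures coincide for all but countably many $v$. Call these values *regular*. The planar dual of the free measure at $v$ is the wired measure at $q/v$, so $q/v$ is regular whenever $v$ is. At a regular $v$, by comparison of boundary conditions, the probability that an edge of the $N\times N$ torus is open converges to its infinite-volume value $\pi(v)$. Duality gives $\pi(v)+\pi(q/v)=1$.

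## Appendix B. The Energy Bound

We use a continuous-time form of the Edwards–Sokal coupling [18], and compare it with a biased coloring of the same clusters. Such colorings appear in Häggström's divide-and-color model [19].

**Proof of Theorem 2:** Draw $\mathbf x$ from $p$. Given $\mathbf x$, let every edge with $x_i=x_j$ carry an independent Poisson process of rate $K_\alpha$ on $[0,1]$. The other edges carry no arrivals. Let $\omega$ record all arrivals with their times, and let $P$ be the joint law. The clusters of $\omega$ are the components formed by the edges that have an arrival.

Let $Q$ be the law of independent Poisson processes with these rates on *all* edges. The product $\prod_\alpha\psi_\alpha$ is the $Q$-probability that no disagreeing edge has an arrival. Therefore

$$P(\mathbf x,d\omega)=Z^{-1}\,\mathbf 1[\mathbf x\text{ is constant on the clusters of }\omega]\;Q(d\omega).$$

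Given $\omega$, the cluster colors are thus independent and uniform. In particular, the ends of $\alpha$ lie in different clusters with probability $1-\tau_\alpha$.

Call an arrival a *merge* if the ends of its edge are not connected by earlier arrivals. A cluster with $m$ vertices contains exactly $m-1$ merges. Let $T_\alpha$ be the time at which the ends of $\alpha$ become connected, with $T_\alpha=1$ if they never do.

Fix a positive probability vector $\mu$ on the colors, and put $\lambda_a=1/(q\mu_a)$. Define

$$Y=\sum_{\alpha=(i,j)}K_\alpha T_\alpha\,\mathbf 1[x_i=x_j]\,(1-\lambda_{x_i}),\qquad M=e^{Y}\prod_{\text{merges}}\lambda_{\text{color of the merge}} .$$

Given $\mathbf x$, consider the process in which the rate of each agreeing edge is multiplied by $\lambda_{x_i}$ until its ends become connected. These rates are bounded and depend only on the past. By the likelihood formula for point processes, $M$ is the density of the modified process with respect to the original one. Hence $\mathbb E[M\mid\mathbf x]=1$. Since $x_1$ is uniform,

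$$\mathbb E[M/\lambda_{x_1}]=\sum_a\frac1q\,q\mu_a=1. \tag{8}$$

Let $P'$ have the same law of $\omega$ as $P$, but color the clusters independently according to $\mu$. Then

$$\frac{dP}{dP'}=\prod_{\text{clusters}}\lambda_{\text{color of the cluster}} .$$

This supplies one factor $\lambda$ for each cluster. Together with the merges in $M$, there is exactly one factor for each vertex. So (8) becomes

$$\mathbb E'\Big[e^{Y}\prod_{i=2}^n\lambda_{x_i}\Big]=1 .$$

Under $P'$ every $x_i$ has law $\mu$. Jensen's inequality gives

$$\mathbb E'Y\le(n-1)\sum_a\mu_a\ln(q\mu_a). \tag{9}$$

To compute $\mathbb E'Y$, condition on $\omega$, which determines every $T_\alpha$. There are two cases.

- If $i$ and $j$ lie in one cluster, the conditional mean of $\mathbf 1[x_i=x_j](1-\lambda_{x_i})$ is $\sum_a\mu_a(1-\lambda_a)=0$.
- Otherwise $T_\alpha=1$, and the conditional mean is $\sum_a\mu_a^2(1-\lambda_a)=\sum_a\mu_a^2-1/q$.

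Substituting in (9),

$$\Big(\sum_a\mu_a^2-\frac1q\Big)\sum_\alpha K_\alpha(1-\tau_\alpha)\le(n-1)\sum_a\mu_a\ln(q\mu_a).$$

For $q\ge3$, take $\mu_1=1-1/q$ and $\mu_a=1/(q(q-1))$ for $a>1$. Then

$$\sum_a\mu_a\ln(q\mu_a)=\frac{q-2}{q}\ln(q-1),\qquad\sum_a\mu_a^2-\frac1q=\frac{(q-2)^2}{q(q-1)},$$

and the ratio of these quantities is $\gamma_q$. For $q=2$, take $\mu=(\frac{1+t}2,\frac{1-t}2)$. Both quantities are $t^2/2+O(t^4)$, and we let $t\to0$. □

## Appendix C. The Exactness Threshold

**Proof of Theorem 3:** Let $N\ge3$. All edges of the torus have the same effective coupling $\hat K$. We have $|E(S)|\le2|S|$, with equality at $S=V$. By Claim 1, $\rho^*$ is therefore admissible if and only if $\hat K>2K$. Moreover, every admissible $\rho$ has an edge with $\rho_\alpha<1/2$. If $\hat K\le2K$, the infimum of (3) is thus $2K-\hat K$, approached by constant $\rho_\alpha\uparrow1/2$. It remains to compare $\hat K$ with $2K$.

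Put $v=e^K-1$, so that $K_c$ corresponds to $v=\sqrt q$. Fix an edge $\alpha=(i,j)$ and consider the random-cluster measure on the torus with $\alpha$ deleted. Let $A$ be the event that $i$ and $j$ are connected, let $a$ be its probability, and set

$$u_N=\frac{qa}{1-a},\qquad R_N(v)=\frac{u_N}{v}.$$

Restoring $\alpha$ multiplies the marginal of $(x_i,x_j)$ by $\psi_\alpha$. By (2) and (F1), $e^{\hat K}=(1+v)(1+u_N)$. It suffices to prove

$$\liminf_N R_N(v)>1\ \text{ for } v>\sqrt q,\qquad\limsup_N R_N(v)<1\ \text{ for } v<\sqrt q. \tag{10}$$

*Monotonicity.* We use a strict form of the Moore–Shannon inequality, cf. [17, Ch. 2]. Let $B$ be the event that the six remaining edges at $i$ and $j$ are closed. By (F3), $\Pr(B)\ge(1+v)^{-6}$. Opening one edge cannot both destroy $B$ and create $A$, so $|\omega|-\mathbf 1_A+\mathbf 1_B$ is increasing. The events $A$ and $B$ are disjoint. Hence (F2) gives

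$$\frac{da}{d\ln v}=\mathrm{Cov}(|\omega|,\mathbf 1_A)\ge a(1-a)+a\Pr(B).$$

Dividing by $a(1-a)$, we obtain, uniformly in $N$,

$$\frac{d\ln R_N}{d\ln v}\ge(1+v)^{-6}. \tag{11}$$

*Duality.* On the full torus, the odds that $\alpha$ is open are

$$v\Big(a+\frac{1-a}{q}\Big)=v\,\frac{1+u_N}{q+u_N}.$$

This is strictly increasing in $u_N$. Also, (F3) gives $(v/(v+q))^3\le a\le1-(1+v)^{-6}$. By (F4), at a regular $v$ the sequence $u_N$ therefore has a limit $u(v)\in(0,\infty)$, and the limiting odds at $v$ and $q/v$ are reciprocal. The identity

$$v\,\frac{1+u}{q+u}\cdot\frac qv\,\frac{1+q/u}{q+q/u}=1$$

then shows that $u(q/v)=q/u(v)$. In terms of $R=\lim_N R_N$, this says $R(v)R(q/v)=1$.

For regular $v>\sqrt q$, (11) gives $R(v)>R(q/v)$, so $R(v)>1>R(q/v)$. Regular values are dense and every $R_N$ is increasing, so (10) holds for all $v\ne\sqrt q$. □

## Appendix D. Incorporating Local Evidence

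**Proof of Proposition 2:** Let $F_0$ be the free energy without evidence and $\mathbf b^0$ its minimizer. Let $\mathbf b$ minimize $F_0-\sum_ih_im_i$. Since $\mathbf b^0$ has zero means, $F_0(\mathbf b)-F_0(\mathbf b^0)\le hn$.

All entries of $\mathbf b^0$ are positive, so it is a stationary point of $F_0$. The difference $F_0(\mathbf b)-F_0(\mathbf b^0)$ is therefore the Bregman divergence of $-\tilde H$. Write

$$D_i=D(\mathbf b_i\|\mathbf b_i^0),\qquad D_{i|j}=D(\mathbf b_\alpha\|\mathbf b^0_\alpha)-D_j,$$

$$w_i=c_i+\frac12\sum_{\alpha\in N(i)}c_\alpha,\qquad w_{ij}=c_{j\alpha}+\frac{c_\alpha}2 .$$

Then $0<w_{ij}\le\rho_\alpha$ on every edge, $w_i+\sum_jw_{ij}=1$ by (1), and

$$\sum_i\Big(w_iD_i+\sum_jw_{ij}D_{i|j}\Big)\le hn .$$

Let $r_\alpha=\tanh(K_\alpha/2\rho_\alpha)$. The term $D_{i|j}$ is the divergence of $\mathbf b_\alpha$ from $b_j(x_j)b^0_\alpha(x_i\mid x_j)$, under which $x_i$ has mean $r_\alpha m_j$. Pinsker's inequality gives $D_{i|j}\ge\frac12(m_i-r_\alpha m_j)^2$ and $D_i\ge\frac12m_i^2$. Define the matrix $W_{ij}=w_{ij}r_\alpha$. Jensen's inequality at each vertex yields

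$$\|\mathbf m-W\mathbf m\|_2^2\le2hn. \tag{12}$$

We have $0\le W_{ij}\le w_{ij}\tanh(K_\alpha/2w_{ij})\le K_\alpha/2$. Thus the column sums of $W$ are at most $\Lambda/2$. By concavity of $\tanh$ on $[0,\infty)$, its row sums are at most $\tanh(\Lambda/2)$. Riesz–Thorin interpolation bounds its norm on $\ell^s$ by

$$\theta=(\Lambda/2)^{1/s}\tanh(\Lambda/2)^{1-1/s}.$$

Choose $s\ge2$, depending only on $\Lambda$, so that $\theta<1$. The entries of $\mathbf m-W\mathbf m$ are at most 2 in absolute value, so (12) implies

$$(1-\theta)\|\mathbf m\|_s\le\|\mathbf m-W\mathbf m\|_s\le2(hn)^{1/s}.$$

Hence $\frac1n\sum_i|m_i|\le n^{-1/s}\|\mathbf m\|_s\le2h^{1/s}/(1-\theta)$. □
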